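\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\opt}{\mathit{opt}}
\newcommand{\eps}{\varepsilon}

\title{Beating random arrival is NP-hard for strong equilibria of ordered budget games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In an \emph{ordered budget game}, players choose tasks with demands on resources, and each resource serves these demands in order of arrival until its budget runs out.
Every optimal solution is a strong equilibrium, and some strong equilibrium can be found by inserting the players one at a time.
We ask how much welfare a polynomial-time algorithm for strong equilibria can guarantee when the strategies are listed explicitly.
Let $\rho$ be the worst-case fraction of the optimal welfare that insertion in a uniformly random order achieves in expectation.
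It satisfies $0.5096\le\rho\le 7/12$; its exact value remains open.
We prove that, for every $\eps>0$, computing a strong equilibrium with a fraction $\rho+\eps$ of the optimal welfare is {\sf NP}-hard.
Unless ${\sf NP}={\sf RP}$, random insertion is therefore optimal, and the factor $1-1/e$ that is available without stability cannot be reached.
Finally, we show that it is {\sf NP}-hard to find a strong equilibrium in which the poorest $1-\eps$ fraction of the players together receive more than an $\eps$ fraction of the optimal welfare.
This holds even for games with an optimal strong equilibrium that gives every player at least a third of the average utility.
\end{abstract}

\section{Introduction}

Limited capacity is often handed out on a first-come, first-served basis.
A computing center keeps serving its running jobs when new ones arrive, and a client pays for existing subscriptions before considering a new offer.
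Drees, Riechers and Skopalik \cite{DRS14} modeled this by \emph{ordered budget games}.
Each player selects tasks, each task has a demand on every resource, and each resource serves a queue of tasks until its budget is exhausted.
Newly selected tasks join the end of the queue.

The order makes these games very stable.
A deviation never hurts the players who do not take part in it, so every optimal solution is a strong equilibrium: no coalition can improve the utility of all its members.
The optimum is {\sf NP}-hard to compute, but it can be approximated within a factor of $1-1/e$.
A strong equilibrium is also easy to compute, by inserting the players one after the other and letting each choose a best response.
For an arbitrary order, this guarantees only half of the optimal welfare.

A provider who has to propose an allocation wants it to be both stable and efficient.
The two goals do not conflict as far as existence is concerned, and each of them is tractable by itself.
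It is natural to expect that a good approximate solution can be turned into a good strong equilibrium.
We show that this is false unless ${\sf P}={\sf NP}$.
In the worst case, an efficient algorithm can do no better than to let the players arrive in a random order.

\subsubsection*{Related Work}

The closest work is \cite{DRS14}.
It contains the insertion algorithm, shows that the strong price of stability is $1$ and the price of anarchy is $2$, and proves that optimal solutions and super strong equilibria are {\sf NP}-hard to compute.
For the welfare of efficiently computable strong equilibria, this gives a guarantee of $1/2$.
The only barrier we are aware of is $1-1/e$, which is inherited from Feige's theorem on maximum coverage \cite{Feige98} and has nothing to do with stability.
Marden and Wierman \cite{MW13} used a related priority rule to obtain optimal equilibria in distributed resource allocation.
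Later work on budget games has concentrated on proportional sharing, where equilibria may fail to exist \cite{DFRS15,DFRS19}, even if every player chooses a single resource \cite{SSZ26}.

Insertion is the greedy algorithm for maximizing a monotone submodular function over a partition matroid.
Korula, Mirrokni and Zadimoghaddam \cite{KMZ18} showed that a random order beats $1/2$ for submodular welfare maximization.
Buchbinder, Feldman, Filmus and Garg \cite{BFFG20} proved that over partition matroids the ratio lies between $0.5096$ and $0.576$.
These results concern one particular algorithm, and offline algorithms reach $1-1/e$ \cite{CCPV11}.

In the language of social choice, random insertion is random serial dictatorship \cite{AS98}.
For one-sided matching, it is asymptotically the best truthful mechanism \cite{FFZ14}.
Our lower bound makes no assumption about truthfulness or information.
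In selfish scheduling, any assignment can be converted efficiently into a Nash equilibrium that is no worse \cite{FGLMR03}.
Hoefer and Skopalik \cite{HS13} studied the complexity of strong equilibria in several other classes of games.

Our reduction starts from Feige's multi-prover system and uses partition systems in the style of \cite{LY94,Feige98}.
It turns any finite bad example for one algorithm into a hardness result for all algorithms.
This pattern is known from Raghavendra's work on integrality gaps \cite{Rag08}, although the proofs are different and we do not need unique games.

\subsubsection*{Our Contribution}

We consider games with explicitly listed strategies.
Let $\rho$ be the worst-case ratio between the expected welfare of random insertion and the optimal welfare.
We prove that computing a strong equilibrium with ratio $\rho+\eps$ is {\sf NP}-hard for every $\eps>0$ (Theorem~\ref{thm:welfare}).
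As $\rho\le 7/12<1-1/e$, stability against coalitions strictly reduces the welfare that can be guaranteed efficiently.
The result holds for a bounded number of singleton strategies per player and for every rule that breaks ties between simultaneous arrivals.
It extends to $(1+\gamma)$-approximate strong equilibria for some $\gamma=\gamma(\eps)>0$.
In the hard games, almost optimal Nash equilibria are easy to find, so the difficulty is caused entirely by coalitions.

The result follows from a structural theorem (Theorem~\ref{thm:structure}).
We take many overlapping copies of an arbitrary fixed game and add resources of very small total budget that encode a formula.
If the formula is satisfiable, then every strong equilibrium either certifies this fact or is close to the outcome of an insertion.
The same theorem shows that it is {\sf NP}-hard to avoid extreme inequality in strong equilibria, even when a balanced and optimal one exists (Theorem~\ref{thm:fair}).

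We do not determine the number $\rho$.
The lower bound $0.5096$ is that of \cite{BFFG20}, and any improved analysis of random insertion in budget games, in either direction, carries over to the threshold.

\section{Model}
\label{sec:model}

An \emph{ordered budget game} has a set $\mathcal{N}$ of $n$ players and a set $\mathcal{R}$ of resources with budgets $b=(b_r)_{r\in\mathcal{R}}$.
Each player $i$ has its own set $\mathcal{T}_i$ of tasks, and a task $t$ has a demand $t(r)\ge0$ on each resource $r$.
The strategies of $i$ are given as an explicit list $\mathcal{S}_i\subseteq 2^{\mathcal{T}_i}$.
All numbers are rational.

A \emph{state} consists of a strategy profile $s$ and an order $\prec_r$ of the tasks for each resource $r$.
A chosen task $t$ receives
\[
\min\Bigl(t(r),\ \max\Bigl(0,\ b_r-\sum_{t'\text{ chosen},\ t'\prec_r t}t'(r)\Bigr)\Bigr)
\]
from $r$.
The utility $u_i$ of player $i$ is the total amount that its chosen tasks receive.
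For a set $S$ of players we write $u(S)=\sum_{i\in S}u_i$.
The \emph{guaranteed utility} of $i$ in a profile is what $i$ receives if its tasks come last on every resource.
It is a lower bound on $u_i$ for all orders.

For demand vectors $x,y\in\mathbb{R}^{\mathcal{R}}_{\ge0}$, let
\[
f(x)=\sum_{r\in\mathcal{R}}\min(b_r,x(r)),\qquad f(y\mid x)=f(x+y)-f(x).
\]
We identify a strategy with the sum of the demand vectors of its tasks.
The \emph{social welfare} of a state is $u(\mathcal{N})=f(\sum_i s_i)$ and does not depend on the orders.
Its maximum is denoted by $u(\opt)$.

When a coalition changes its strategies, the newly chosen tasks are placed behind all other tasks.
A tie-breaking rule orders them among themselves.
All our results hold for every such rule.
For $\gamma\ge0$, a state is a \emph{$(1+\gamma)$-strong equilibrium} if no nonempty coalition has a deviation after which every member $i$ receives more than $(1+\gamma)u_i$.
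For $\gamma=0$ this is a \emph{strong equilibrium}.
If only single players may deviate, we speak of a \emph{$(1+\gamma)$-Nash equilibrium} and a \emph{Nash equilibrium}.
A deviation does not decrease the utility of any player outside the coalition.
Hence every improving deviation increases the welfare, and every optimal state is a strong equilibrium \cite{DRS14}.

\emph{Insertion} processes the players in a given order.
Each player $i$ chooses the first strategy in its list that maximizes $f(s_i\mid x)$, where $x$ is the total demand of the earlier players.
Every resource serves the players in the order of insertion.
\emph{Random insertion} uses a uniformly random order, and we define
\[
\rho=\inf\ \frac{\mathbb{E}[\text{welfare of random insertion}]}{u(\opt)},
\]
where the infimum is over all ordered budget games with $u(\opt)>0$.

We call a search problem {\sf NP}-hard if satisfiability can be decided in polynomial time with one call to an algorithm that solves it.

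\section{Efficiently Computable Equilibria}
\label{sec:algorithms}

We first collect the positive results, which follow from earlier work.

\begin{theorem}
\label{thm:insertion}
Random insertion runs in polynomial time and always returns a strong equilibrium.
Its ratio satisfies $0.5096\le\rho\le 7/12$.
\end{theorem}

\begin{proof}
The first part is the argument of \cite{DRS14}.
Consider the member of a coalition who was inserted first.
All players inserted earlier keep their tasks and stay ahead of it.
It already plays a best response to them, so it cannot gain.

The welfare is a monotone submodular function of the set of chosen strategies, and the lists $\mathcal{S}_i$ are the parts of a partition matroid.
Buchbinder et al.\ \cite{BFFG20} proved that, for such a function and a uniformly random order of the parts, the greedy algorithm obtains at least $0.5096$ times the optimum in expectation.

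For the upper bound we use a three-player coverage example modeled on \cite{BFFG20}.
There are twelve resources $(i,h)$ with $i\in\{1,2,3\}$ and $h\in\{1,2,3,4\}$, each with budget $1$.
If $\{i,j,l\}=\{1,2,3\}$, player $i$ has four tasks, with unit demands on the sets
\begin{gather*}
y_{ij}=\{(j,1),(l,3)\},\qquad y_{il}=\{(l,1),(j,3)\},\\
x_i=\{(j,1),(j,2),(l,1),(l,2)\},\qquad o_i=\{(i,1),(i,2),(i,3),(i,4)\}.
\end{gather*}
The player chooses one task, and the two tasks $y$ are listed first, followed by $x_i$ and then $o_i$.
The tasks $o_i$ give welfare $12$.
In the order $i,j,l$, player $i$ chooses $x_i$ and receives $4$.
Player $j$ then chooses $y_{ji}$ and receives $2$.
After that, every task of $l$ is worth exactly $1$.
So every order gives welfare $7$.
\end{proof}

If only single players can deviate, approximate stability costs no welfare.

\begin{theorem}
\label{thm:nash}
For $\gamma>0$, any state can be transformed into a $(1+\gamma)$-Nash equilibrium without decreasing any utility, in time polynomial in the input length and $1/\gamma$.
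For polynomially bounded integer budgets and demands, an exact Nash equilibrium can be reached in polynomial time.
In both cases, such an equilibrium with expected welfare at least $(1-1/e)\,u(\opt)$ can be computed.
\end{theorem}

\begin{proof}
Scale all numbers to integers and let $M=\sum_r b_r$.
As long as a player can improve by a factor of more than $1+\gamma$, let it do so.
Utilities are integers in $[0,M]$ and never decrease, so each player moves at most $1+\log_{1+\gamma}M$ times.
With arbitrary improvement steps, each player moves at most $M$ times.
For the last claim, start from the output of the algorithm of Calinescu et al.\ \cite{CCPV11}, which maximizes a monotone submodular function over a matroid within a factor of $1-1/e$ in expectation.
\end{proof}

\section{Sequential States}
\label{sec:structure}

A \emph{base game} $\mathcal{B}_0$ is a game with integer budgets and $k\ge2$ players, which we call \emph{roles}.
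Role $j$ chooses one vector from a finite nonempty set $X_j$ of nonnegative integer demand vectors.
We require that $X_j$ is closed under decreasing coordinates, that is, $y\in X_j$ whenever $y$ is integral and $0\le y\le x\in X_j$.
The optimal welfare is denoted by $W$, and we assume $W\ge1$.
In this section, $f$ and $b$ always refer to the base game.

A profile $(x_1,\ldots,x_k)$ is a \emph{run} for an order of the roles if every $x_j$ maximizes $f(\cdot\mid x)$ over $X_j$, where $x$ is the sum of the vectors of the earlier roles.
Ties may be broken in any way.

We build a large game from copies of $\mathcal{B}_0$ and two further ingredients.
The first is Feige's proof system with $K$ provers \cite[Section~2]{Feige98}.
Its questions are the vertices below, its answers are the labels, and its random strings are the tests.

\begin{lemma}[Feige]
\label{lem:feige}
For all $K\ge2$ and $\sigma>0$, a 3CNF formula $\varphi$ can be mapped in polynomial time to a vertex set $V$, a multiset $E$ of $K$-element subsets of $V$, called \emph{tests}, label sets $L_v$ for $v\in V$, and maps $p_{e,v}\colon L_v\to\{1,\ldots,q\}$ for $v\in e\in E$.
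Every vertex lies in the same number of tests.
This number, $q$ and all $|L_v|$ are bounded in terms of $K$ and $\sigma$.
Given a labeling, call the image of the label of $v$ under $p_{e,v}$ the \emph{color} of $v$ in $e$.
\begin{enumerate}
\item If $\varphi$ is satisfiable, there is a labeling under which the $K$ colors in each test are all equal.
\item If $\varphi$ is unsatisfiable, then under every labeling at most $\sigma|E|$ tests contain two vertices of the same color.
\end{enumerate}
\end{lemma}

We call a labeling a \emph{certificate} if more than $\sigma|E|$ tests contain two vertices of the same color.
A certificate can be checked in polynomial time and proves that $\varphi$ is satisfiable.
By taking disjoint copies, we may assume that $n=|V|$ exceeds any given constant.
The \emph{density} of $S\subseteq V$ is $|S|/n$.

The second ingredient determines which players meet in a copy of $\mathcal{B}_0$.

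\begin{lemma}
\label{lem:groups}
For $k\ge2$ and $0<\zeta\le 1/(2k^2)$ there is a constant $D$ such that, for all sufficiently large $n=|V|$, one can construct in polynomial time a multiset $\mathcal{G}$ of $k$-element subsets of $V$, called \emph{groups}, with the following properties.
\begin{enumerate}
\item[(a)] The number $\deg(v)$ of groups containing a vertex $v$ lies between $D/2$ and $D$. In particular, a set of density $\mu$ meets at most a $2k\mu$ fraction of the groups.
\item[(b)] For any family of disjoint sets of density at most $\zeta$, at most a $2k^2\zeta$ fraction of the groups have two vertices in the same set.
\item[(c)] A set of density at least $\mu$ is missed by at most a $2(1-\mu+\zeta)^{k-1}$ fraction of the groups.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a $d$-regular graph on $V$ whose normalized adjacency matrix has all nontrivial eigenvalues in $[-\zeta,\zeta]$.
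For a suitable constant $d$, such a graph can be constructed in polynomial time for all large $n$ \cite{Alon21}.
The groups are the walks $(v_1,\ldots,v_k)$ without repeated vertices.
Let $D=kd^{k-1}$ and assume $1/n\le\zeta$.

Fix a vertex and its position, and generate a random walk outward from that position.
Each step leads to any given vertex with probability at most $1/d$, and we may assume $1/d\le\zeta$.
So a vertex is repeated with probability at most $\binom k2\zeta\le1/2$.
This gives the degree bounds.
They imply $|\mathcal{G}|\ge nD/(2k)$ and hence the rest of (a).
Moreover, at least half of all walks are groups.

We use two standard facts about a uniformly random walk \cite{HLW06}.
First, two given positions both lie in a given set of density $\mu$ with probability at most $\mu^2+\zeta\mu$.
For $\mu\le\zeta$ this is at most $2\zeta\mu$.
Summing over the sets and the $\binom k2$ pairs of positions gives $k^2\zeta$.
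Second, the walk stays in a set of density at most $1-\mu$ with probability at most $(1-\mu+\zeta)^{k-1}$.
Discarding the walks with repeated vertices at most doubles these bounds, which proves (b) and (c).
\end{proof}

Fix a base game and a rational $\eps\in(0,1)$.
We use the following constants.
\begin{gather*}
\zeta=\frac{\eps}{6k^3W},\qquad K=\Bigl\lceil\frac2\zeta\Bigr\rceil,\qquad P=\binom K2,\qquad \eta=\frac{\eps W}{4P},\\
\beta=\frac{\eta}{8k^2W},\qquad \gamma=\frac{\beta\zeta}{6W},\qquad \sigma=\frac{\beta\zeta}{3\eta P}.
\end{gather*}
Let $N$ be the least multiple of $k!$ with $N\ge 3k^2W/(\beta\zeta)$.
Then $\beta\le1/(6k)$ and
\begin{equation}
\label{eq:errors}
2\gamma W+\eta P\sigma+\frac{k^2W}{N}\le\beta\zeta .
\end{equation}

From a formula $\varphi$ we obtain $V$, $E$ and $\mathcal{G}$ by the two lemmas.
The game $\mathcal{B}_\varphi$ has the player set $V$ and two kinds of resources.

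\begin{itemize}
\item \emph{Copies.}
Every group plays $N$ copies of $\mathcal{B}_0$, each with its own resources.
Each of the $k!$ assignments of the roles to the members is used in $N/k!$ of them.
Let $C=N|\mathcal{G}|$ be the total number of copies.
All budgets and demands in a copy are multiplied by $1/C$.

\item \emph{Label resources.}
For every test $e$ and each of its $P$ pairs $\{v,w\}$, there is one resource for each $z\in\{0,1\}^q$, with budget $4\eta/(2^q|E|)$.
Fix an order $v,w$ of the pair.
If $v$ has color $a$ in $e$, it demands the full budget of the resources with $z_a=0$.
If $w$ has color $a$ in $e$, it demands the full budget of those with $z_a=1$.
\end{itemize}

A task of player $v$ consists of a label in $L_v$ and, for each copy that $v$ plays, a vector available to its role.
It has the demands described above.
Every strategy consists of exactly one task.
The number of strategies per player is bounded by a constant, and $\mathcal{B}_\varphi$ can be built in polynomial time.
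After multiplication by a common denominator, all budgets and demands are polynomially bounded integers.

On the label resources of a pair, the two players obtain the following amounts.
\begin{center}
\begin{tabular}{r|c|c}
Colors & Guaranteed utility of each player & Welfare \\ \hline
equal & $2\eta/|E|$ & $4\eta/|E|$ \\
different & $\eta/|E|$ & $3\eta/|E|$
\end{tabular}
\end{center}
The label resources have total budget $4\eta P=\eps W$, so
\begin{equation}
\label{eq:opt}
W\le u(\opt)\le(1+\eps)W .
\end{equation}

Consider a state of $\mathcal{B}_\varphi$.
For a copy $c$ and $A\subseteq V$, let $s^c_A$ be the sum of the unscaled vectors that the players of $A$ choose in $c$.
Players who do not play $c$ contribute nothing.
The value of the demands of $A$ in all copies is
\[
F(A)=\frac1C\sum_c f(s^c_A).
\]
We call the state \emph{$\eps$-sequential} if there is an order of all players such that
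\begin{enumerate}
\item[(S1)] in all but an $\eps$ fraction of the copies, the chosen vectors form a run for the induced order of the roles, and
\item[(S2)] every initial segment $A$ of the order satisfies $u(A)\ge F(A)-\eps W$.
\end{enumerate}
Up to a small error, the players thus choose as in an insertion, and early players are served first.

The next lemma is the main step.
It considers a coalition $R$ whose members all switch to a perfect labeling.
They gain a little on the label resources and can spread this gain by redistributing budget in the copies.
In an equilibrium, this has to fail because some subset $S$ of the coalition is already too well off.

For disjoint sets $S,B\subseteq V$ and a copy $c$ played by the group $g$, define
\[
h_c(S,B)=
\begin{cases}
0 & \text{if } S\cap g=\emptyset,\\
\max_{y\in X_j}f(y\mid s^c_B)-f(s^c_{\{v\}}\mid s^c_B) & \text{if } S\cap g=\{v\} \text{ and $v$ has role $j$},\\
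-W & \text{if } |S\cap g|\ge2.
\end{cases}
\]
The value in the second case is a nonnegative integer.
It is zero exactly if $v$ plays a best response to $B$ in this copy.
For $v\in R\subseteq V$, let
\[
\ell_v(R)=\frac{\eta}{|E|}\sum_{e\ni v}\bigl((K-1)+(|e\cap R|-1)\bigr).
\]

\begin{lemma}
\label{lem:block}
Let $\varphi$ be satisfiable and consider a $(1+\gamma)$-strong equilibrium of $\mathcal{B}_\varphi$.
For every nonempty $R\subseteq V$ and $B=V\setminus R$, there is a nonempty $S\subseteq R$ with
\begin{equation}
\label{eq:block}
\begin{split}
(1+\gamma)\,u(S)\ \ge\ & F(B\cup S)-F(B)+\frac{\beta}{C}\sum_c h_c(S,B)\\
&+\sum_{v\in S}\ell_v(R)-\frac{kW}{C}\sum_{v\in S}\deg(v).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
We only consider deviations of $R$ in which the members adopt the labeling from the first part of Lemma~\ref{lem:feige}.
Every pair of members in a test then has equal colors.
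By the table, each member $v$ is guaranteed at least $\ell_v(R)$ from the label resources.

The vectors in different copies can be chosen independently.
For a copy $c$, let $Q_c\subseteq[0,W]^R$ be the finite set of vectors of unscaled guaranteed utilities that the members can obtain in $c$ while the players in $B$ keep their choices.
Coordinates outside the group of $c$ are zero.
Let
\[
Q=\frac1C\sum_c\operatorname{conv}(Q_c),\qquad
\tau_v=(1+\gamma)u_v-\ell_v(R)+\frac{kW}{C}\deg(v).
\]

We claim that no point $p\in Q$ has $p_v>\tau_v$ for all $v\in R$.
Suppose there is one, and write it as the sum of the contributions of the groups.
The sets $Q_c$ of one group lie in a space of dimension at most $k$.
The Shapley--Folkman lemma \cite{Starr69} states that a point in the sum of the convex hulls of subsets of $\mathbb{R}^k$ can be written so that all but $k$ summands lie in the subsets themselves.
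Hence, in all but $k$ copies of each group, the members can realize the required vector exactly.
In the remaining copies they demand nothing.
This costs each member at most $kW/C$ per group.
Including the label resources, every member $v$ is now guaranteed more than $(1+\gamma)u_v$.
This contradicts the equilibrium condition, whatever the tie-breaking rule is.

The set $Q$ is compact and convex.
By the minimax theorem, there is a nonzero $\lambda\in\mathbb{R}^R_{\ge0}$ with
\begin{equation}
\label{eq:separation}
\sum_{v\in R}\lambda_v(p_v-\tau_v)\le0\qquad\text{for all }p\in Q.
\end{equation}
Order $R$ by nonincreasing $\lambda_v$.
Then $\lambda$ is a nonnegative combination of the indicator vectors of the nonempty initial segments of this order.
So for each $p\in Q$, some nonempty initial segment $S$ satisfies $\sum_{v\in S}p_v\le\sum_{v\in S}\tau_v$.
It remains to choose a suitable point $p$.

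Fix a copy $c$ with group $g$, and suppose that each member $v\in R\cap g$ has been assigned a vector $y_v$ available to its role.
Process these members in the order above, as in the greedy algorithm for polymatroids \cite{Edmonds70}.
Each member trims its vector to the budget that is left:
\[
y'_v=\min\Bigl(y_v,\ \max\Bigl(0,\ b-s^c_B-\sum_{w\in R\cap g\text{ before }v}y'_w\Bigr)\Bigr),
\]
taken coordinatewise.
The vector $y'_v$ is available because $\mathcal{B}_0$ is a base game.
All trimmed demands fit into the budget left by $B$, so they are fully served in every order.
We obtain a point of $Q_c$ whose coordinates in any initial segment $S$ sum to
\[
f\Bigl(\sum_{v\in S\cap g}y_v\Bigm| s^c_B\Bigr).
\]

Let $p^c$ be the point obtained when every $y_v$ is the current vector of $v$.
Let $\hat p^c$ be the point obtained when the first member of $R\cap g$ uses a best response to $s^c_B$ instead.
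Both are zero if $R\cap g$ is empty.
For every initial segment $S$,
\[
\sum_{v\in S}p^c_v=f(s^c_S\mid s^c_B),\qquad
\sum_{v\in S}\hat p^c_v\ge f(s^c_S\mid s^c_B)+h_c(S,B).
\]
Indeed, the second relation is an equality if $|S\cap g|\le1$, since the only player of $S\cap g$, if any, is the first member of $R\cap g$.
If $|S\cap g|\ge2$, its right-hand side is at most zero.

Now take $p=\frac1C\sum_c\bigl((1-\beta)p^c+\beta\hat p^c\bigr)\in Q$.
For the initial segment $S$ provided by \eqref{eq:separation},
\[
\sum_{v\in S}\tau_v\ \ge\ \sum_{v\in S}p_v\ \ge\ F(B\cup S)-F(B)+\frac\beta C\sum_c h_c(S,B),
\]
which is \eqref{eq:block}.
\end{proof}

\begin{theorem}
\label{thm:structure}
Fix a base game and a rational $\eps\in(0,1)$, and let $\varphi$ be satisfiable.
In every $(1+\gamma)$-strong equilibrium of $\mathcal{B}_\varphi$, the chosen labels form a certificate or the state is $\eps$-sequential.
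\end{theorem}

\begin{proof}
Suppose the labels do not form a certificate.
Apply Lemma~\ref{lem:block} with $R=V$, remove the resulting set $S_1$, apply it to the remaining players, and so on.
This partitions $V$ into \emph{blocks} $S_1,\ldots,S_m$.
We order the players block by block, and arbitrarily within each block.

Call a test or a group \emph{tied} if two of its players lie in the same block.
Let $\theta_E$ and $\theta_{\mathcal G}$ be the fractions of tied tests and tied groups.
Let $\nu$ be the fraction of all copies that belong to an untied group and in which the chosen vectors do not form a run for our order.

We add the $m$ inequalities \eqref{eq:block} and examine the terms on the right-hand side.
\begin{itemize}
\item The terms involving $F$ telescope to $F(V)$.
\item Consider the terms $h_c$ of one copy.
If its group is untied, they are nonnegative integers, and all of them vanish only if the chosen vectors form a run.
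If the group is tied, they sum to at least $-kW$.
The total contribution is at least $\beta\nu-\beta kW\theta_{\mathcal G}$.
\item Consider a pair in a test and its contribution to the terms $\ell_v$, in units of $\eta/|E|$.
If the two players lie in different blocks, the earlier one counts $2$ and the later one counts $1$.
If they lie in the same block, both count $2$.
The total contribution is at least $\eta(3P+\theta_E)$.
\item The last terms sum to $-k^2W/N$, since $\sum_v\deg(v)=k|\mathcal{G}|$.
\end{itemize}
Therefore
\[
(1+\gamma)\,u(V)\ \ge\ F(V)+\beta\nu-\beta kW\theta_{\mathcal G}+\eta(3P+\theta_E)-\frac{k^2W}{N}.
\]
On the other hand, at most $P\sigma|E|$ pairs have equal colors.
So $u(V)\le F(V)+\eta(3P+P\sigma)$, and $u(V)\le2W$ by \eqref{eq:opt}.
Combining these bounds with \eqref{eq:errors} and dividing by $\beta$ gives
\begin{equation}
\label{eq:main}
\nu+8k^2W\theta_E\ \le\ kW\theta_{\mathcal G}+\zeta .
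\end{equation}

Next we bound the tied groups in terms of the tied tests.
Call a block \emph{large} if its density exceeds $\zeta$.
Let $S$ be a large block of density $\mu$, and let $e$ be a uniformly random test.
All players lie in equally many tests, so $\mathbb{E}|e\cap S|=\mu K\ge2$.
An untied test contains at most one player of $S$.
Hence
\[
\mathbb{E}\bigl[\,|e\cap S|\cdot\mathbf{1}_{e\text{ tied}}\bigr]\ \ge\ \mu K-1\ \ge\ \mu K/2 .
\]
Summed over the large blocks, the left-hand side is at most $K\theta_E$.
So the large blocks have total density at most $2\theta_E$.
Parts (a) and (b) of Lemma~\ref{lem:groups} now give
\[
\theta_{\mathcal G}\le4k\theta_E+2k^2\zeta .
\]
Substituting this into \eqref{eq:main} yields $\nu+4k^2W\theta_E\le3k^3W\zeta$.
It follows that
\[
\nu\le3k^3W\zeta=\eps/2,\qquad \theta_E\le k\zeta,\qquad \theta_{\mathcal G}\le6k^2\zeta\le\eps/2 .
\]
In particular $\nu+\theta_{\mathcal G}\le\eps$, which proves (S1).

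For (S2), let $A$ be an initial segment and let $A'$ be the union of the blocks contained in $A$.
Add the inequalities \eqref{eq:block} for these blocks only, and drop the nonnegative terms.
With \eqref{eq:errors} and $\beta\le1/(6k)$ we get
\[
u(A)\ \ge\ u(A')\ \ge\ F(A')-\beta kW\theta_{\mathcal G}-\beta\zeta\ \ge\ F(A')-2k^2\zeta W .
\]
The set $A\setminus A'$ lies in a single block, so its density is at most $\max(\zeta,2\theta_E)\le2k\zeta$.
By Lemma~\ref{lem:groups}(a), it meets at most a $4k^2\zeta$ fraction of the groups.
Thus $F(A')\ge F(A)-4k^2\zeta W$.
Since $6k^2\zeta\le\eps$, this proves (S2).
\end{proof}

Suppose an algorithm returns, for every $\varphi$, a $(1+\gamma)$-strong equilibrium of $\mathcal{B}_\varphi$ that is not $\eps$-sequential.
Then its labels form a certificate if and only if $\varphi$ is satisfiable.
Both results of the next section follow from this observation.

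\section{Complexity of Good Strong Equilibria}
\label{sec:hardness}

We first turn a game on which random insertion is bad into a base game on which ties do not matter.

\begin{lemma}
\label{lem:base}
For every $\eps>0$ there is a base game in which all runs for the same order $\pi$ of the roles have the same welfare $w(\pi)$, and
\[
\frac1{k!}\sum_\pi w(\pi)\le(\rho+\eps)W .
\]
\end{lemma}

\begin{proof}
We may assume $\eps<1/2$.
Take a game in which random insertion has ratio at most $\rho+\eps/2$.
This ratio is less than $1$, so the game has $k\ge2$ players.
Replace every strategy by a single task with the same total demand, and scale all numbers to integers.
Let $a$ be the length of the longest strategy list, and multiply all numbers by an integer $L\ge2ka/\eps$.
Give each player a private resource with budget $a$, on which its $j$-th strategy has demand $a-j$.

Since $L>a$, every step of an insertion now has a unique best response, namely the strategy that was chosen before.
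The private resources add at most $ka$ to the welfare, and the optimum is at least $L$.
So the ratio of random insertion is at most $\rho+\eps$.

Finally, allow each player to use any nonnegative integer vector below one of its strategies.
This gives a base game with the same optimum.
Suppose $y$ is a best response to a demand vector $x$ that arises during an insertion, and $y\le t$ for an original strategy $t$.
Then $f(t\mid x)\ge f(y\mid x)$, so equality holds and $t$ is the unique best original strategy.
Equality also forces $\min(b,x+y)=\min(b,x+t)$ in every coordinate.
Later values depend only on this truncated demand.
By induction, every run for $\pi$ has the same welfare as insertion in the order $\pi$.
\end{proof}

\begin{theorem}
\label{thm:welfare}
For every $\eps>0$ there is a $\gamma>0$ such that it is {\sf NP}-hard to compute a $(1+\gamma)$-strong equilibrium of an ordered budget game with welfare at least $(\rho+\eps)\,u(\opt)$.
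In particular, it is {\sf NP}-hard to compute a strong equilibrium with this welfare.
This holds even for games with a bounded number of singleton strategies per player, in which a Nash equilibrium with welfare at least $(1-\eps)\,u(\opt)$ can be computed in polynomial time.
\end{theorem}

\begin{proof}
We may assume that $\eps$ is rational and less than $1$.
Let $\eps'=\eps/4$.
Take the base game of Lemma~\ref{lem:base} for $\eps'$, and construct $\mathcal{B}_\varphi$ with accuracy $\eps'$.

Consider an $\eps'$-sequential state and its order of the players.
Each group uses all assignments of roles equally often, so its copies see every order of the roles equally often.
A copy that is a run for $\pi$ has unscaled welfare $w(\pi)$, and any other copy has unscaled welfare at most $W$.
The label resources contribute at most $\eps'W$.
By (S1) and \eqref{eq:opt}, the welfare is at most
\[
(\rho+\eps')W+\eps'W+\eps'W\ <\ (\rho+\eps)\,u(\opt).
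\]
A state with the required welfare is therefore not $\eps'$-sequential, and the hardness follows from Theorem~\ref{thm:structure}.

For the last claim, play a fixed optimal profile of the base game in every copy and choose arbitrary labels.
The welfare is at least $W\ge(1-\eps)\,u(\opt)$.
After scaling, all numbers are polynomially bounded integers, so Theorem~\ref{thm:nash} turns this state into a Nash equilibrium without loss.
\end{proof}

\begin{corollary}
\label{cor:optimal}
Unless ${\sf NP}={\sf RP}$, the best fraction of the optimal welfare that a randomized polynomial-time algorithm can guarantee in expectation, while always returning a strong equilibrium, is exactly $\rho$.
\end{corollary}

\begin{proof}
Random insertion guarantees $\rho$.
An algorithm that guarantees $\rho+\eps$ returns a state with ratio at least $\rho+\eps/2$ with probability at least $\eps/2$.
Run it on the games of Theorem~\ref{thm:welfare} for $\eps/2$.
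If $\varphi$ is satisfiable, it finds a certificate with constant probability.
Otherwise no certificate exists.
\end{proof}

Expressed like a price of stability, the best factor achievable in polynomial time is thus $1/\rho$, which lies between $12/7$ and $1.963$.
It is strictly larger than the factor $e/(e-1)$ of Theorem~\ref{thm:nash} and strictly smaller than the price of anarchy.
We leave open whether exact Nash equilibria admit the factor $e/(e-1)$ when the numbers are encoded in binary.

Insertion also favors the early players.
Our last result shows that efficient algorithms cannot avoid this effect.

\begin{theorem}
\label{thm:fair}
For every $\eps\in(0,1)$ there are a $\gamma>0$ and a class of ordered budget games, with a bounded number of singleton strategies per player, with the following properties.
\begin{enumerate}
\item Every game has an optimal strong equilibrium in which each of the $n$ players receives at least $u(\opt)/(3n)$.
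\item A Nash equilibrium in which each player receives at least $u(\opt)/(3n)$ can be computed in polynomial time.
\item It is {\sf NP}-hard to compute a $(1+\gamma)$-strong equilibrium in which the players other than the $\lceil\eps n\rceil$ richest together receive more than $\eps\,u(\opt)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Decreasing $\eps$ strengthens the claim, so we may assume that it is rational.
Choose $k\ge2$ with $2(1-\eps/2)^{k-1}\le\eps/4$.
The base game has one resource with budget $1$, and each of its $k$ roles may demand $0$ or $1$.
Then $W=1$.
Construct $\mathcal{B}_\varphi$ with accuracy $\eps/4$, so that $1\le u(\opt)\le1+\eps/4$.

Let only the first role demand the resource in every copy.
Each player has this role in a $1/k$ fraction of its copies.
By Lemma~\ref{lem:groups}(a), player $v$ receives at least
\[
\frac{\deg(v)}{k|\mathcal{G}|}\ \ge\ \frac1{2n}\ \ge\ \frac{u(\opt)}{3n}.
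\]
If the labels maximize the welfare on the label resources, the state is optimal and hence a strong equilibrium.
This proves the first claim.
Starting from arbitrary labels, Theorem~\ref{thm:nash} proves the second.

Now consider an $(\eps/4)$-sequential state, and let $A$ consist of the first $\lceil\eps n\rceil$ players of its order.
Since $\zeta\le\eps/2$, Lemma~\ref{lem:groups}(c) shows that $A$ meets all but an $\eps/4$ fraction of the groups.
If a copy of such a group is a run, its first player belongs to $A$ and demands the resource.
By (S1) we have $F(A)\ge1-\eps/2$, and (S2) gives $u(A)\ge1-3\eps/4$.
The other players together receive at most
\[
(1+\eps/4)-(1-3\eps/4)=\eps\le\eps\,u(\opt).
\]
The same bound then holds for the players other than the $\lceil\eps n\rceil$ richest.
A state as in the third claim is therefore not $(\eps/4)$-sequential, and Theorem~\ref{thm:structure} applies.
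\end{proof}

\end{document}
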